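# Exact large deviations for Gaussian process regression with analytic kernels and random designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how likely Gaussian process regression is to fail when the kernel is Gaussian and the $n$ design points are drawn independently, in any dimension $d\ge2$. We prove an exact large deviations law for the posterior variance at all vanishing levels down to the best that any design can achieve. It yields the logarithmic asymptotics, with explicit constant, of the probabilities of pointwise error, uniform error and false ordering. In the plane, all three equal $\exp\{-(1+o(1))\,n^2(\log\log n)^3/(4\log^2n)\}$. The rate is attained by designs that fall into a thin layer around an analytic hypersurface, and it cannot be recovered from the mesh norm. For inverse multiquadric kernels, the speed is $(n/\log n)^{d/(d-1)}$.

## 1 Introduction

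Let $D\subset\mathbb R^d$ be compact, with $d\ge2$, and let $f$ be a Gaussian process on $D$ with continuous mean and covariance

$$k(x,x')=\exp\left(-\alpha|x-x'|^2\right).\tag{1}$$

After observing $f$ at design points $x_1,\dots,x_n$, one estimates it by its conditional mean $\hat f_n$. This is a standard surrogate model in machine learning and black-box optimization (Rasmussen & Williams, 2006; Jones et al., 1998). The simplest way to choose the design is to sample it independently from a fixed density.

Li & Ryzhov (2022), motivated by the large deviations theory of ranking and selection (Glynn & Juneja, 2004), studied the tail of the estimation error and the probability of false ordering

$$\pi_n(x,x^*)=\mathbb P\left(\hat f_n(x)\le\hat f_n(x^*)-\delta\ \middle|\ f(x)\ge f(x^*)\right).\tag{2}$$

They bounded both in terms of the mesh norm, with the Gaussian kernel and random sampling among their examples. They left open whether exact large deviations laws hold for specific kernels and designs, and noted that the mesh norm does little to separate design strategies.

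Given the design, the error at $x$ is normal with variance $P_n(x)$, the posterior variance. The difficulty therefore lies in the distribution of $P_n(x)$. For a grid, mesh norm bounds make (2) doubly exponentially small. When they are averaged over a random design they give nothing below $e^{-Cn}$, the probability that a fixed ball is empty.

Our main result is the exact law. If $m\to\infty$ and $\limsup m^d/(d!\,n)<1$, then

$$-\log\mathbb P\left(P_n(x)\ge m^{-m}\right)\sim a(n,m):=\frac n2\left[\left(\frac{d!\,n}{m^d}\right)^{\frac1{d-1}}-1\right]\log m.\tag{3}$$

The endpoint $m\sim(d!\,n)^{1/d}$ corresponds to the best uniform accuracy of any $n$-point design. From (3) we deduce that, for fixed $\delta>0$ and $x\ne x^*$,

$$-\log\pi_n(x,x^*)\sim\frac{(d!)^{\frac1{d-1}}}2\left(\frac{d-1}{d}\cdot\frac{n\log\log n}{\log n}\right)^{\frac d{d-1}}\log\log n.\tag{4}$$

The same holds for the pointwise and uniform estimation errors. The right side does not depend on $\delta$, $\alpha$ or the sampling density. Thus a random design almost surely attains the optimal logarithmic rate for the maximal variance, and yet fails with far greater probability than a grid.

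The explanation is that $P_n(x)$ is large when an analytic function of small norm vanishes on the design but not at $x$. An empty ball does not produce such a function. It appears when the design lies close to a hypersurface $\{\theta=0\}$, because a high power of $\theta$ can then be corrected to vanish at every design point. We construct a hypersurface that attains (3), and prove that no other arrangement is more likely on the logarithmic scale.

The classical bounds for the Gaussian kernel use the mesh norm (Wendland, 2004), and Wang et al. (2020) turn them into uniform error bounds for a given design. Vazquez & Bect (2010) pointed out that this kernel can predict across empty balls. Yarotsky (2013) treats general designs in one dimension, and Karvonen & Oates (2026) obtain multivariate variance rates for designs containing tensor grids. Random designs are usually analyzed by matrix concentration (Bach, 2017; Krieg & Ullrich, 2021), which also does not reach probabilities below $e^{-Cn}$. The role of algebraically degenerate designs is familiar from the flat limit with $n$ fixed (Barthelmé & Usevich, 2021). To our knowledge, neither the speed nor the constant in (3) or (4) was known.

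The proofs borrow from complex geometry. We take approximate roots of analytic functions as in Demailly (1992). We compare determinants with Monge–Ampère energies following Donaldson (2005), Berman (2010) and Berman & Boucksom (2010). Our use of log-convexity is analogous to that of Demailly & Pham (2014).

Section 2 gives the assumptions and tools. Section 3 proves (3), using a deterministic inequality whose proof is postponed to Section 6. Section 4 treats the maximal variance and inverse multiquadric kernels, Section 5 derives the error probabilities, and Section 7 concludes.

## 2 Gaussian process regression and complex analysis

### 2.1 Definitions and assumptions

The design points $X_n=\{x_1,\dots,x_n\}$ are i.i.d. in $D$ and independent of $f$. Their density is bounded, and is bounded away from zero on some ball. The kernel is (1) except in Section 4.2. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R^d$.

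Given $X_n$, the error $e_n=f-\hat f_n$ is a centered Gaussian process independent of $\hat f_n$. For any finite linear combination $\ell$ of point evaluations,

$$\operatorname{Var}\left(\ell(e_n)\mid X_n\right)=\max\left\{\ell(h)^2:\ \|h\|_{\mathcal H}\le1,\ h=0\text{ on }X_n\right\}.\tag{5}$$

In particular, $P_n(x)=\operatorname{Var}(e_n(x)\mid X_n)$. We use two properties of $\mathcal H$ (Steinwart et al., 2006), writing $dV$ for Lebesgue measure on $\mathbb C^d$.

1. Each $h\in\mathcal H$ is entire, with $|h(z)|\le\|h\|_{\mathcal H}\,e^{2\alpha|\operatorname{Im}z|^2}$.
2. If $F$ is entire and real on $\mathbb R^d$, and $h(y)=e^{-\alpha|y-x_0|^2}F(y-x_0)$, then $\|h\|_{\mathcal H}^2=(2\alpha/\pi)^d\int|F(z)|^2e^{-2\alpha|z|^2}dV$.

Throughout, we write

$$w=\left(d!\,n/m^d\right)^{1/(d-1)},\qquad T=wm,\qquad\text{so that}\quad n=mT^{d-1}/d!.$$

If $w\ge1$, then $n\le T^d$. The letters $C,c$ denote positive constants independent of $n$, $m$ and the scale $\varepsilon$ introduced below.

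### 2.2 Tools from complex analysis

Let $\mathbb U$ be the unit polydisc and $B(y,r)$ the closed Euclidean ball in $\mathbb C^d$. We abbreviate "plurisubharmonic" to psh.

**Lemma 2.1** (Ohsawa & Takegoshi, 1987). *If $\varphi$ is psh on $\mathbb U$ and $\varphi(0)>-\infty$, there is a holomorphic $h$ with $h(0)=e^{\varphi(0)}$ and $\int_{\mathbb U}|h|^2e^{-2\varphi}dV\le C$, where $C$ depends only on $d$.*

**Lemma 2.2** (Hörmander, 1990, Theorem 4.4.2). *If $\varphi$ is psh on $\mathbb C^d$ and $\nu$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\nu|^2e^{-2\varphi}dV<\infty$, then $\bar\partial s=\nu$ has a solution with*

$$\int|s|^2e^{-2\varphi}(1+|z|^2)^{-2}dV\le\int|\nu|^2e^{-2\varphi}dV.$$

We convert such estimates to pointwise ones by the mean value inequality for holomorphic $h$:

$$|h(y)|\le Cr^{-d}\exp\Big(\sup_{B(y,r)}\varphi\Big)\Big(\int_{B(y,r)}|h|^2e^{-2\varphi}dV\Big)^{1/2}.\tag{6}$$

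## 3 Large deviations for the posterior variance

Sections 3.1–3.3 bound the probability that a bounded analytic function vanishes at $n$ random points without being small. Sections 3.4–3.5 construct designs attaining this bound. Section 3.6 combines the two.

### 3.1 Regular points

In Sections 3.1–3.3, let $y_i=\varepsilon\xi_i$, where the $\xi_i$ are i.i.d. uniform on the real unit ball and $\varepsilon$ is small. Assume $w\ge1$, fix $\lambda\in(0,1/4)$, and put

$$L=\log(1/\varepsilon),\qquad M=\lceil8T/\lambda\rceil.$$

Call $g$ a *witness* for a set $S$ if $g$ is holomorphic on $\mathbb U$, $|g|\le1$, $g=0$ on $S$, and $|g(0)|\ge\varepsilon^m$.

For a power series $h=\sum h_az^a$, let $\|h\|_2^2=\sum|h_a|^2$. A witness has $\|g\|_2\le1$. On $B(0,2\varepsilon)$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{|a|>M}h_az^a\Big|\le(2\varepsilon)^M\|h\|_2.\tag{7}$$

Define $R_S(z)=\sup\{|h(z)|:\|h\|_2\le1,\ h=0\text{ on }S\}$. A point $y$ is *$r$-regular for $S$* if

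$$\operatorname{dist}(y,S)\ge2r\qquad\text{and}\qquad\sup_{B(y,r)}R_S\le e^d\left(R_S(y)+\varepsilon^{M/2}\right).$$

This property is preserved when $r$ decreases.

**Lemma 3.1.** *For fixed $S$ with $|S|\le n$, and $r\le\varepsilon$, the probability that $y_1$ is not $r$-regular for $S$ is at most $CM^{2d+2}r/\varepsilon$.*

**Proof:** The separation condition fails with probability at most $n(2r/\varepsilon)^d$. In the definition of $R_S$, replace $h(z)$ by its truncation at degree $M$. By (7), this changes $R_S$ by at most $(2\varepsilon)^M$ on $B(0,2\varepsilon)$. The singular value decomposition of the truncation map puts the result in the form $(\sum_j|q_j(z)|^2)^{1/2}$, with at most $CM^d$ polynomials $q_j$ of degree at most $M$.

Let $q$ be any polynomial of degree at most $M$. On a real line parallel to the $i$th axis, either $q$ vanishes identically, or $|\partial_iq|\le|q|/r$ at distance at least $Mr$ from its complex roots. Hence this inequality fails on a subset of the line of length at most $2M^2r$.

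Apply this to every axis and every derivative of every $q_j$. Outside an event of probability $CM^{2d+2}r/\varepsilon$, we obtain $|\partial^aq_j(y_1)|\le r^{-|a|}|q_j(y_1)|$ for all $a,j$. Taylor's formula then gives $|q_j|\le e^d|q_j(y_1)|$ on $B(y_1,r)$, which implies regularity. □

The following deterministic inequality is the source of the constant in (3). It is proved in Section 6.

**Theorem 3.1.** *Let $\varepsilon\le\varepsilon_0(\lambda,d)$ and $m\ge m_0(\lambda,d)$. Let $S\subset\mathbb R^d\cap B(0,\varepsilon)$ have a witness, with $(1-2\lambda)n\le|S|\le n$. Suppose that each $y\in S$ is $\varepsilon^{\lambda^{3/2}T}$-regular for $S\setminus\{y\}$, and that $\omega_y:=R_{S\setminus\{y\}}(y)\ge\varepsilon^{M/2}$. Then*

$$\sum_{y\in S}\log\frac1{\omega_y}\ge\left(1-C_d\sqrt\lambda\right)nTL,$$

*where $C_d$ depends only on $d$.*

### 3.2 Hypersurfaces of bounded degree

There are too many witnesses for a union bound. We will instead use an approximate root of the witness, which belongs to the much smaller family treated next.

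**Lemma 3.2.** *Fix an integer $p\ge1$. Let $\mathcal Q_p$ be the set of polynomials of degree at most $p$ whose maximum modulus on $B(0,1)$ is $1$. There is a neighborhood $\mathcal G_p$ of $\mathcal Q_p$, among bounded holomorphic functions on $\{|z|<3\}$ with the supremum norm, such that for all $b\ge1$ and $t>0$,*

$$\mathbb P\left(\exists\,G\in\mathcal G_p:\ \sum_{i=1}^n\min\left\{-\tfrac1p\log|G(\xi_i)|,\ b\right\}\ge t\right)\le\exp\left(Cb^d+Cn-(1-\lambda)t\right).$$

*Here $C$ depends on $p,\lambda,d$.*

**Proof:** Take $q\in\mathcal Q_p$ and a point of the real unit ball. Choose real orthonormal coordinates $(z',z_d)$ at that point such that $q(0,\cdot)\not\equiv0$. By Weierstrass preparation, every $G$ near $q$ factors on a fixed small polydisc as a function of modulus at least $c$ times

$$W(z)=z_d^l+\sum_{j<l}a_j(z')z_d^j.$$

Here $l\le p$, and the $a_j$ are holomorphic and uniformly bounded. By compactness, finitely many neighborhoods cover $\mathcal Q_p$, and for each of them finitely many such polydiscs, shrunk by half, cover the real unit ball.

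On a shrunken polydisc, we can approximate $a_j$ to within $e^{-pb}$ using $O(b^{d-1})$ Taylor coefficients, each rounded to $O(b)$ binary digits. The resulting monic polynomial $\widetilde W$ satisfies $|\widetilde W|\le C\max\{|G|,e^{-pb}\}$.

Thus the summand in the statement is bounded by one of $\exp(Cb^d)$ fixed functions $Y$, each of which has the form $C-p^{-1}\log|\widetilde W|$ on the cells of a finite partition. Since $\widetilde W$ is monic in $z_d$ of degree at most $p$, Hölder's inequality gives $\mathbb Ee^{(1-\lambda)Y(\xi_1)}\le C$. Markov's inequality and a union bound finish the proof. □

### 3.3 Upper bound on the probability of a witness

**Theorem 3.2.** *For each $\beta\in(0,1)$, there are $\varepsilon_0,m_0$ with the following property. If $\varepsilon\le\varepsilon_0$, $m\ge m_0$, $w\ge1$, $L\le\sqrt m$ and $\log m\le3wL$, then*

$$\mathbb P\left(\{y_1,\dots,y_n\}\text{ has a witness}\right)\le\exp\left(-nL\left[(1-\beta)w-1\right]\right).$$

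**Proof:** We may assume $(1-\beta)w>1$. Choose $\lambda<\beta/8$ with $C_d\sqrt\lambda+2\lambda<\beta/2$. We then choose constants $K$ and $p$, and finally $\varepsilon_0,m_0$.

Put $r=\varepsilon^{Kw}$ and $l=\lceil\lambda n\rceil$. Let $E_1$ be the event that there are a subset of the points and an ordered list of $l$ other points such that each listed point fails to be $r$-regular for the subset together with its predecessors. Since $\log M+\log n\le CwL$, with $C$ depending only on $d$, successive conditioning and Lemma 3.1 give

$$\mathbb P(E_1)\le2^nn^le^{-l(K-C)wL}\le e^{-nwL}$$

for a large $K=K(\lambda,d)$. Starting from any subset of the points, repeatedly delete a point that is not $r$-regular for the others remaining. Outside $E_1$, this process stops after at most $\lambda n$ deletions, as one sees by reading the deletions in reverse.

Next set $p=\lceil2dK/\lambda\rceil$. Let $E_2$ be the event of Lemma 3.2 with

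$$b=wL/\lambda,\qquad t=nL\left[(1-\beta/2)w-1\right].$$

Both $b^d/(nwL)=O(L^{d-1}/m^d)$ and $n/(nwL)$ can be made arbitrarily small. Hence $\mathbb P(E_1\cup E_2)$ is at most the claimed bound. It remains to rule out a witness $g$ outside $E_1\cup E_2$.

Apply Lemma 2.1 with $\varphi=(p/m)\log|g|$ to obtain a function $g_1$. We have $|g_1(0)|\ge\varepsilon^p$, and $|g_1|\le C$ on $B(0,1/2)$ by (6). The terms of $g_1$ of degree greater than $p$ sum to $O(\varepsilon^{p+1})$ on $B(0,3\varepsilon)$. Therefore

$$G(\xi)=g_1(\varepsilon\xi)\big/\max_{B(0,\varepsilon)}|g_1|$$

belongs to $\mathcal G_p$ for small $\varepsilon$.

The numbers $Y_i=\min\{-p^{-1}\log|G(\xi_i)|,b\}$ are nonnegative and have sum less than $t$. At most $\lambda n$ of them equal $b$. Remove the corresponding points and run the deletion process. This leaves a set $S$ of at least $(1-2\lambda)n$ points, each $r$-regular for the rest.

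For $y_i\in S$, regularity and (6) give

$$\varepsilon^pe^{-pY_i}\le|g_1(y_i)|\le Cr^{-d}\left[e^d\left(\omega_{y_i}+\varepsilon^{M/2}\right)\right]^{p/m}.$$

By the choice of $p$, it follows that

$$-\log\left(\omega_{y_i}+\varepsilon^{M/2}\right)\le m(L+Y_i)+\lambda TL\le3TL/\lambda.$$

Since $M\ge8T/\lambda$, this forces $\omega_{y_i}\ge\varepsilon^{M/2}$. Summing over $S$ yields

$$\sum_{y\in S}\log\frac1{\omega_y}\le m(nL+t)+2\lambda nTL=\left(1-\frac\beta2+2\lambda\right)nTL.$$

For large $m$ we have $\varepsilon^{\lambda^{3/2}T}\le r$, so this contradicts Theorem 3.1. □

### 3.4 A periodic hypersurface

For the converse, we need to approximate polynomials of degree about $T$, near a hypersurface, by entire functions of growth $e^{O(T)+O(m)|z|^2}$. Here $T$ may be much larger than $m$. This is possible when a neighborhood of the hypersurface carries a negative psh function with a logarithmic pole. For $d=2$, the construction below reflects the transience of abelian covers of compact surfaces (Lyons & Sullivan, 1984).

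**Lemma 3.3.** *There are constants $A>0$, $\rho\in(0,1/2)$ and an entire function $\theta$, real on $\mathbb R^d$, with $\theta(0)=0$, $\nabla\theta(0)\ne0$, $|\theta(z)|\le e^{A(1+|z|^2)}$, and $|\theta|\le1$ on $B(0,2\rho)$, such that the following holds. For integers $l\ge j\ge1$ and entire $h$ with $|h|\le1$ on $B(0,2\rho)$, there is an entire $F$ with $|F(z)|\le e^{Al+Aj|z|^2}$ and*

$$|F(z)-h(z)|\le e^{Al}r^{-d}\sup_{\zeta\in B(z,r)}\max\left\{|\theta(\zeta)|^j,|\zeta|^l\right\}\qquad\text{if }|z|+r\le\rho.\tag{8}$$

**Proof:** *Choice of $\theta$.* Consider the theta functions of level $q$, that is, the entire functions satisfying

$$\theta(z+a+ib)=e^{\pi q|b|^2-2\pi iq\,b\cdot z}\theta(z),\qquad a,b\in\mathbb Z^d.$$

They are the sections of the $q$th power of an ample line bundle on $\mathbb C^d/(\mathbb Z+i\mathbb Z)^d$. Fix $q$ so large that they realize every jet of order $2d$ at every point.

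Pairs consisting of a point of the torus and a complex direction form a compact manifold of complex dimension $2d-1$. Vanishing to order $2d$ along the corresponding line imposes $2d$ independent linear conditions. Hence the theta functions that vanish on some complex line lie in a proper algebraic subset.

The space is stable under $\theta\mapsto\overline{\theta(\bar z)}$, so the complement of this subset is dense among the functions that are real on $\mathbb R^d$. Take a real one with a simple zero at the origin, perturb it into the complement, and translate a nearby real zero back to the origin. We obtain $\theta$ such that $Z=\{\theta=0\}$ contains no complex line, and

$$\tau=\log|\theta|-\pi q|\operatorname{Im}z|^2$$

is periodic.

*A periodic correction.* Write $\mathrm{Lev}\,\chi(z;v)$ for the Levi form of $\chi$. Fix a unit vector $\xi$ and a point of $Z$, and use unitary coordinates $(z',s)$ centered there, with $s$ along $\xi$. For small $b$ and smaller $a$, the set $Z$ misses $\{|z'|\le a,\ b/2\le|s|\le2b\}$. Choose nonnegative cutoffs $\chi_1,\chi_2$ supported in $|z'|<a$ and $|s|<2b$, with $\chi_1(0)>0$ and $\chi_2=1$ for $|s|\le b$. On $Z$, the Levi form of $\chi_1(z')\chi_2(s)|s|^2$ in direction $\xi$ is nonnegative, and it is positive near the chosen point.

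By compactness, a finite sum of periodizations of such functions has positive Levi form in direction $\xi$ on all of $Z$. A small multiple $\chi$ of that sum satisfies

$$|v|^2-|\langle v,\xi\rangle|^2+\mathrm{Lev}\,\chi(z;v)>0\qquad(z\in Z,\ v\ne0).$$

This condition is open in $\xi$ and convex in $\chi$. A partition of unity on the sphere gives a smooth $\chi(z,\xi)$, periodic in $z$, for which the left side is at least $2\gamma|v|^2$ on $W=\{\tau<-c_0\}$, for some $\gamma,c_0>0$.

*A negative psh function.* Put

$$U(z)=-|z|^{-2\gamma}+\gamma|z|^{-2\gamma-2}\chi(z,z/|z|).$$

With $\xi=z/|z|$, its Levi form is

$$\gamma|z|^{-2\gamma-2}\left(|v|^2-(1+\gamma)|\langle v,\xi\rangle|^2+\mathrm{Lev}_z\,\chi(z,\xi;v)+O(|v|^2/|z|)\right).$$

So $U$ is negative and psh on $W$ for large $|z|$, and it tends to $0$ at infinity.

Choose large $R_1<R_2$ and $b>0$ with $U\le-3b$ on $|z|=R_1$ and $U\ge-b$ on $|z|=R_2$. Take $c_1>0$ with $c_1\log(R_2/R_1)<b$. Use $c_1\log(|z|/R_1)-2b$ inside radius $R_1$, use $U$ outside radius $R_2$, and use their maximum in between. After division by $c_1$, this is a negative psh function $\widetilde U$ on $W$, equal to $\log|z|$ plus a constant near $0$.

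*Approximation.* Define

$$\varphi=\max\left\{j\log|\theta|,\ \ l\widetilde U+j\pi q|\operatorname{Im}z|^2-j(c_0+1)\right\}\quad\text{on }W,$$

and $\varphi=j\log|\theta|$ elsewhere. The first entry dominates near $\partial W$, so $\varphi$ is psh on $\mathbb C^d$. Moreover $\varphi\le Cj(1+|z|^2)$, and

$$\varphi=\max\{j\log|\theta|,\ l\log|z|\}+O(l)$$

on a small ball $B(0,2\rho)$.

Let $\chi_0$ be a cutoff supported in this ball and equal to $1$ near $B(0,\rho)$. Solve $\bar\partial s=h\,\bar\partial\chi_0$ by Lemma 2.2, whose right side is at most $e^{Cl}$. Then $F=\chi_0h-s$ is entire, and both bounds follow from the mean value inequality. □

### 3.5 Construction of bad designs

A *lower set* in $\mathbb N^d$ is one that is closed under decreasing coordinates. The next proof uses the identity behind volume sampling (Avron & Boutsidis, 2013).

**Lemma 3.4.** *Let $\Lambda$ be a lower set of $n$ indices of degree at most $T$, where $T\ge1$. The set of $(t_1,\dots,t_n)\in([-1,1]^d)^n$ for which the matrix $(t_i^a)_{i\le n,\,a\in\Lambda}$ has an inverse of norm at most $C^T$ has Lebesgue measure at least $c^n$.*

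**Proof:** Let $\nu$ be the product arcsine law. Form the analogous matrix $Q$ from the $\nu$-orthonormal tensor Chebyshev polynomials, which are bounded by $2^{d/2}$. Then $(\det Q)^2/n!$ is a probability density with respect to $\nu^n$. It is at most $(2^de)^n$ by Hadamard's inequality.

Under this density, the cofactor formula gives $\mathbb E\|Q^{-1}\|_F^2=n^2(n-1)!/n!=n$. Hence $\nu^n(\|Q^{-1}\|^2\le2n)\ge c^n$. The density of $\nu$ lies in $L^{3/2}$, so Hölder's inequality gives the same form of bound for Lebesgue measure. Finally, these Chebyshev polynomials are combinations of the monomials in $\Lambda$ with coefficients at most $C^T$. □

**Lemma 3.5.** *Fix $\beta\in(0,1]$, $x\in D$, and a real ball $B$ with center $x_0\ne x$ on which the design density is bounded below. Let $\varepsilon$ be sufficiently small, let $m\ge d$ be an integer, and suppose $w\ge1$. With probability at least $c^n\varepsilon^{n((1+\beta)w-1)}$, we have $X_n\subset B$, and there is an entire $g$, real on $\mathbb R^d$, with*

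$$|g(z)|\le2e^{3Am(1+|z|^2)},\qquad g(\varepsilon(x_i-x_0))=0\ \ (i\le n),\qquad|g(\varepsilon(x-x_0))|\ge(c\varepsilon)^m.$$

**Proof:** Rotate $\theta$ and the coordinates so that $\nabla\theta(0)$ and $x-x_0$ point along the last axis. Put

$$w_1=(1+\beta)w,\qquad T_1=w_1m,\qquad\eta=\varepsilon^{w_1}.$$

Give $(a,i)\in\mathbb N^{d-1}\times\mathbb N$ the weight $|a|+w_1i$, and define $\gamma$ by $(1-\gamma)^d(1+\beta)^{d-1}=1$. The simplex of weights at most $(1-\gamma)T_1$ has volume $n$, so it contains at least $n$ indices. Let $\Lambda$ consist of $n$ indices of smallest weight. This is a lower set.

For small fixed $b$, map $t=(t',t_d)\in[-1,1]^d$ to $x_0+z/\varepsilon$, where $z$ is the real solution near $0$ of

$$z'=b\varepsilon t',\qquad\theta(z)=\eta t_d.$$

The image is a thin layer inside $B$, and the Jacobian is at least $c\varepsilon^{w_1-1}$. With the stated probability, the design lies in this layer and its $t$-coordinates satisfy the conclusion of Lemma 3.4.

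For $(a,i)\in\Lambda$, apply Lemma 3.3 to $z'^a\theta^i$, with $j=3m$ and $l=\lceil3T_1\rceil$, obtaining $F_{a,i}$. By (8) with $r=\eta$, the approximation error on the layer is at most $C^{T_1}\varepsilon^{2T_1}$. Hence $(b\varepsilon)^{-|a|}\eta^{-i}F_{a,i}$ differs there from $t'^at_d^i$ by at most $(C\varepsilon)^{T_1}$. For small $\varepsilon$, the matrix of these functions at the design still has an inverse of norm at most $C^{T_1}$.

Interpolating $t_d^m$, we find coefficients $|c_{a,i}|\le C^{T_1}$ such that

$$g=\theta^m-\sum_{(a,i)\in\Lambda}c_{a,i}\,\eta^{m-i}(b\varepsilon)^{-|a|}F_{a,i}$$

has the required zeros. Since $\eta^{m-i}\varepsilon^{-|a|}\le\varepsilon^{\gamma T_1}$, the growth bound holds for small $\varepsilon$.

At $z=\varepsilon(x-x_0)$ we have $|\theta(z)|\ge c\varepsilon$. By (8) with $r=\varepsilon$, each term of the sum is at most

$$C^{T_1}\left(\varepsilon^{m+(w_1-1)(m-i)}+\varepsilon^{2m+\gamma T_1}\right)$$

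there. Because $(w_1-1)(m-i)\ge\beta\gamma T_1/2$, the sum is less than $|\theta(z)|^m/2$ for small $\varepsilon$.

Finally, multiply $g$ by a phase to make this value positive, and average it with $\overline{g(\bar z)}$. □

### 3.6 Main large deviations law

Call a sequence $m=m_n$ *admissible* if $m\to\infty$ and $\limsup m^d/(d!\,n)<1$. Then $w$ is bounded away from $1$, $a(n,m)/n\to\infty$, and $a(n,m')\sim a(n,m)$ whenever $m'\sim m$.

**Theorem 3.3.** *For every $x\in D$ and every admissible $m$,*

$$-\log\mathbb P\left(P_n(x)\ge m^{-m}\right)\sim a(n,m).$$

*The upper bound on the probability is uniform in $x$.*

**Proof:** Suppose $P_n(x)\ge m^{-m}$, and let $h$ attain the maximum in (5). By property 1, the function $g(z)=e^{-2\alpha dm}h(x+\sqrt m\,z)$ is bounded by $1$ on $\mathbb U$. Put $\varepsilon=\operatorname{diam}(D)/\sqrt m$. Then $g$ vanishes at the points $\varepsilon(x_i-x)/\operatorname{diam}(D)$, and $|g(0)|\ge\varepsilon^{m'}$ for a deterministic $m'\sim m$.

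The joint density of the points $(x_i-x)/\operatorname{diam}(D)$ is at most $C^n$ times the uniform one. Since $L\sim\frac12\log m$, Theorem 3.2 with $\beta\downarrow0$ gives the upper bound on the probability.

Conversely, apply Lemma 3.5 with $m'=\lfloor(1-\beta)m\rfloor$ and $\varepsilon^2=\alpha/(6Am')$. By property 2,

$$h(y)=e^{-\alpha|y-x_0|^2}g(\varepsilon(y-x_0))\tag{9}$$

has norm at most $C^{m'}$. Thus (5) gives $P_n(x)\ge(c/m')^{m'}\ge m^{-m}$ for large $n$. Letting $\beta\downarrow0$ completes the proof. □

## 4 Extensions and special cases

### 4.1 The maximal posterior variance

Let $k_n=(d!\,n)^{1/d}$ and $Z_n=-\log(\max_DP_n)/(k_n\log k_n)$.

**Theorem 4.1.** *Theorem 3.3 remains true with $\max_DP_n$ in place of $P_n(x)$. Every sequence of designs has $\limsup Z_n\le1$. For the random design, $Z_n\to1$ almost surely, and $Z_n$ satisfies a large deviations principle with speed $n\log n$ and rate function*

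$$I(t)=\frac{t^{-d/(d-1)}-1}{2d}\quad(0<t\le1),\qquad I(t)=\infty\quad\text{otherwise}.$$

**Proof:** By (5), $\sqrt{P_n}$ is $\sqrt{2\alpha}$-Lipschitz. If $\max_DP_n\ge m^{-m}$, then $P_n\ge m^{-m}/4$ somewhere on a fixed net of $e^{O(m\log m)}=e^{o(n)}$ points. This proves the first assertion.

For any design, a dimension count gives a polynomial $q$ of degree at most $j=\lceil k_n\rceil$ that vanishes on it and has $\max_D|q|=1$. Since $D$ contains a ball, the coefficients of $q$ are at most $C^j$. Property 2 gives $\|e^{-\alpha|\cdot|^2}q\|_{\mathcal H}^2\le C^jj!$, so $Z_n\le1+o(1)$ uniformly over designs.

Taking $m\sim tk_n$ gives $\log\mathbb P(Z_n\le t)\sim-I(t)\,n\log n$ for $0<t<1$. The remaining claims follow from the Borel–Cantelli lemma and the continuity and strict monotonicity of $I$ on $(0,1]$. □

The restriction $d\ge2$ is essential. When $d=1$, the Schwarz lemma on a disc of radius $\sqrt n$ gives $P_n(x)\le(C/n)^n$ for every set of $n$ distinct points, so there are no bad designs.

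### 4.2 Inverse multiquadric kernels

Suppose now that $k(x,x')=\int e^{i\omega\cdot(x-x')}s(\omega)\,d\omega$, where $s(\omega)\ge ce^{-A_1|\omega|}$ and $\int e^{A_2|\omega|}s(\omega)\,d\omega<\infty$ for some $A_1,A_2>0$. This includes $(1+\alpha|x-x'|^2)^{-\nu}$ for every $\nu>0$.

**Theorem 4.2.** *If $m\to\infty$ and $m^d\le n^{1-\gamma}$ for some $\gamma>0$, then*

$$-\log\mathbb P\left(P_n(x)\ge e^{-m}\right)\asymp(n/m)^{d/(d-1)}.$$

*For fixed $\delta>0$, we have $-\log\mathbb P(|e_n(x)|\ge\delta)\asymp(n/\log n)^{d/(d-1)}$.*

**Proof:** The unit ball of $\mathcal H$ is uniformly bounded on a complex tube around $\mathbb R^d$. Choose $\rho_1$ so that polydiscs of radius $\rho_1$ with real centers lie in the tube. Fix $\varepsilon$ from Theorem 3.2 with $\beta=1/2$, and cover $D$ by finitely many real balls of diameter $\rho_1\varepsilon$. One of them contains at least $cn$ design points.

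Suppose $P_n(x)\ge e^{-m}$. By the two-constants theorem, the extremal $h$ in (5) satisfies $|h(y)|\ge e^{-Cm}$ at some $y$ in that ball. Since $h$ is uniformly Lipschitz, $y$ can be taken from a fixed net of $e^{O(m)}$ points. Apply Theorem 3.2, centered at $y$ and rescaled by $\rho_1$, to $\lceil cn\rceil$ of these design points, with a constant multiple of $m$. The choices of ball, center and indices, and the density bound, contribute $e^{O(n)}$. This is negligible because $w$ grows polynomially.

Conversely, use Lemma 3.5 with $\beta=1$, a fixed small $\varepsilon$, and an integer $m'$. The function

$$h(y)=g(z)e^{-6Am'z\cdot z},\qquad z=\varepsilon(y-x_0),$$

has Gaussian decay on each real translate of a bounded imaginary set. Shifting the Fourier contour gives $|\hat h(\omega)|\le C^{m'}e^{-A_1|\omega|}$, and hence $\|h\|_{\mathcal H}\le C^{m'}$. So $P_n(x)\ge e^{-Cm'}$, and we take $m'$ to be a small multiple of $m$.

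For the last assertion, condition on the design. Use the level $P_n(x)=n^{-3}$ for the upper bound on the probability and the level $n^{-1}$ for the lower bound. □

## 5 Applications: estimation error and pairwise comparisons

We return to the Gaussian kernel and allow the threshold to depend on $n$.

**Theorem 5.1.** *Let $\delta=\delta_n>0$ be bounded. For large $n$, define $m$ by*

$$m\log m=2\log\frac1\delta+\frac d{d-1}\log n,$$

*and suppose $m$ is admissible. For distinct $x,x^*\in D$, each of the probabilities*

$$\mathbb P\left(|e_n(x)|\ge\delta\right),\qquad\mathbb P\Big(\max_D|e_n|\ge\delta\Big),\qquad\pi_n(x,x^*)$$

*equals $\exp\{-(1+o(1))\,a(n,m)\}$. In particular, for fixed $\delta$, all three have the asymptotics (4).*

**Proof:** Write $a_n=a(n,m)$. We have $\log a_n=\frac d{d-1}\log n+O(\log m)$. Hence both levels

$$v^-=\frac{\delta^2}{4a_n},\qquad v^+=\frac{\delta^2\log a_n}{a_n}$$

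have the form $(m')^{-m'}$ with $m'\sim m$. Conditioning on the design gives

$$e^{-o(a_n)}\,\mathbb P\left(P_n(x)\ge v^+\right)\le\mathbb P\left(|e_n(x)|\ge\delta\right)\le\mathbb P\left(P_n(x)\ge v^-\right)+2e^{-2a_n}.$$

Theorem 3.3 proves the pointwise claim. The upper bound is uniform in $x$ and is unaffected by replacing $\delta$ with $\delta/2$.

For the uniform error, Anderson's inequality and Fernique's theorem show that the Lipschitz constant of $e_n$ exceeds $n^2$ with probability at most $Ce^{-cn^4}$, for every design. A net of spacing $\delta/(2n^2)$ has $e^{o(n)}$ points. A union bound proves the second claim.

False ordering implies $\max_D|e_n|\ge\delta/2$, and the conditioning event in (2) has fixed positive probability. This gives the upper bound on $\pi_n$.

For the lower bound, choose the ball $B$ in Lemma 3.5 so that $|k(x,y)-k(x^*,y)|\ge c$ for $y\in B$. Multiply (9) by an affine function equal to $1$ at $x$ and $0$ at $x^*$. By property 2, its norm is still at most $C^{m'}$. Thus, with probability at least $e^{-(1+o(1))a_n}$,

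$$X_n\subset B,\qquad\operatorname{Var}\left(e_n(x)-e_n(x^*)\mid X_n\right)\ge v^+.$$

For such a design, $\hat f_n(x)-\hat f_n(x^*)$ has bounded mean. Its variance is at most $4$, and at least $c^2$ by projection onto $f(x_1)$. It therefore lies in $[-2\delta,-\delta]$ with probability at least $c'\delta=e^{-o(a_n)}$. Independently, $e_n(x)-e_n(x^*)\ge2\delta$ with probability at least $e^{-o(a_n)}$. Together these events imply false ordering.

For fixed $\delta$ we have $m\sim\frac d{d-1}\log n/\log\log n$, which gives (4). □

## 6 General inequality for points on a hypersurface

We now prove Theorem 3.1. The argument bounds one determinant from above and below by Monge–Ampère energies, and then uses log-convexity of mixed energies.

### 6.1 Energies and determinants

Normalize $dd^c$ so that $(dd^c\log|z|)^d$ is the unit mass at $0$. For $J\ge1$, let $u_J=\frac J2\log(1+|z|^2)$, and let $\mathcal L_J$ be the set of psh functions $u$ on $\mathbb C^d$ with $u-u_J$ bounded. The Monge–Ampère energy is the increasing functional on $\mathcal L_J$ given by $E_J(u_J)=0$ and

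$$E_J(u)-E_J(v)=\frac1{(d+1)!}\sum_{j=0}^d\int(u-v)(dd^cu)^j\wedge(dd^cv)^{d-j}.\tag{10}$$

Let $[u,v]$ be the greatest psh minorant of $\min\{u,v\}$. Darvas (2015) proved that $E_J(u)+E_J(v)-2E_J([u,v])$ is a metric. Its triangle inequality gives

$$E_J(v)-E_J([u,v])\le E_J(u')-E_J(u)\qquad\text{if }u,v\le u'.\tag{11}$$

Let $\Pi_M$ be the space of polynomials of degree at most $M$, of dimension $N=\binom{M+d}d$. Put $M'=M+d+1$. For $u\in\mathcal L_{M'}$, define

$$\|h\|_u^2=\frac{N\,d!}{\pi^d}\int|h|^2e^{-2u}dV.$$

The reference norm $\|\cdot\|=\|\cdot\|_{u_{M'}}$ has reproducing kernel $(1+z\cdot\bar z')^M$. For any Hermitian norm on $\Pi_M$, let $\Delta$ denote half the logarithm of its Gram determinant in a basis orthonormal for $\|\cdot\|$. We need two known inequalities.

**Lemma 6.1** (Donaldson, 2005; Berman, 2010).

*(i) If $\|\cdot\|_*\ge\|\cdot\|$ and $u(z)=\log\max\{|h(z)|:\|h\|_*\le1\}$, then $-E_M(u)\le\Delta(\|\cdot\|_*)$.*

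*(ii) If $u\in\mathcal L_{M'}$ and $u\le u_{M'}$, then $\Delta(\|\cdot\|_u)\le-E_{M'}(u)$.*

We recall the arguments to check the normalization. For (i), take an orthonormal basis $p_j$ that is orthogonal for $\|\cdot\|_*$, with $\|p_j\|_*=e^{\lambda_j}$. The energy of $\frac12\log\sum e^{-2t\lambda_j}|p_j|^2$ is convex in $t$, with derivative $-M^d(d!\,N)^{-1}\sum\lambda_j$ at $0$. Now use $M^d\le d!\,N$.

For (ii), join $u_{M'}$ to $u$ by the weak Mabuchi geodesic. Along it $E_{M'}$ is affine, and $-\Delta$ is convex by Berndtsson (2009). The initial derivatives of $-\Delta/N$ and $d!\,E_{M'}/M'^d$ agree by unitary invariance. Now use $d!\,N\le M'^d$.

Next, let $\mathcal T$ be the set of bounded psh functions on the open unit ball with $M\log|z|\le v\le0$. For such functions define

$$\langle v_0,\dots,v_d\rangle=\int(-v_0)\,dd^cv_1\wedge\dots\wedge dd^cv_d,\qquad\mathcal E(v)=\frac{\langle v,\dots,v\rangle}{(d+1)!}.$$

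Integration by parts is valid in this class (Cegrell, 2004). Consequently the bracket is symmetric, multilinear and decreasing in each argument. It also satisfies the Cauchy–Schwarz inequality in any two arguments when the others are fixed.

For $J\ge M$, extend $v\in\mathcal T$ outside the ball by $\ell_J=J\log^+|z|$. The extension lies in $\mathcal L_J$, and (10) gives $\mathcal E(v)=E_J(\ell_J)-E_J(v)$.

**Lemma 6.2.**

*(i) Let $u$ be as in Lemma 6.1(i), and let $g$ be holomorphic on the unit ball with $|g|\le1$. There is $v\in\mathcal T$ with $\mathcal E(v)\le\Delta(\|\cdot\|_*)$ and*

$$\log|g|\le v\le\max\{u,\ M\log|z|,\ \log|g|\}.$$

*(ii) For each $v\in\mathcal T$, there is a Hermitian norm $\|\cdot\|'\ge\|\cdot\|$ with $\Delta(\|\cdot\|')\le\mathcal E(v)$ such that, whenever $B(y,r)$ lies in the open unit ball,*

$$|h(y)|\le Ce^Mr^{-d}\exp\Big(\sup_{B(y,r)}v\Big)\|h\|'.$$

**Proof:** For (i), take $v=\max\{[u,\ell_M],\,M\log|z|,\,\log|g|\}$. Both $u$ and $\ell_M$ are at most $u_M$. Monotonicity and (11) give

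$$\mathcal E(v)\le E_M(\ell_M)-E_M([u,\ell_M])\le-E_M(u),$$

and Lemma 6.1(i) applies.

For (ii), extend $v$ to $\mathcal L_{M'}$ and put $u=[v+M',u_{M'}]$. Both entries are at most $\ell_{M'}+M'$, so (11) gives $-E_{M'}(u)\le\mathcal E(v)$. Take $\|\cdot\|'=\|\cdot\|_u$, and apply Lemma 6.1(ii) and (6). □

### 6.2 Proof of Theorem 3.1

Put

$$r=\varepsilon^{\lambda^{3/2}T},\qquad\Theta=nTL,\qquad\Psi=\sum_{y\in S}\log(1/\omega_y).$$

We may assume $\Psi\le\Theta$. For suitable $\varepsilon_0,m_0$, we have $r\le\varepsilon$ and $M+\log n+\lambda^{-1/2}\le\lambda^{3/2}TL$. All implied constants below depend only on $d$.

Let $K=((1+y\cdot y')^M)_{y,y'\in S}$, let $\Omega=\operatorname{diag}(\omega_y)$, and let $\mathcal D=-\frac12\log\det K$.

*Invertibility.* Let $K_2$ be the kernel matrix of $S$ for the norm $\|\cdot\|_2$. Its inverse has diagonal entries $\omega_y^{-2}$. Thus $\Omega K_2^{-1}\Omega$ has trace $|S|$, which implies $K_2\succeq\Omega^2/n$. By (7), removing the monomials of degree greater than $M$ changes $K_2$ by at most $n(2\varepsilon)^{2M}$ in norm. The remaining monomials have coefficients at least $1$ in $K$. Since $\omega_y^2\ge\varepsilon^M$, we obtain

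$$K\succeq\Omega^2/(2n).\tag{12}$$

*A lower bound on $\mathcal D$.* Given $v\in\mathcal T$, put $\rho_y=C\sqrt n\,e^Mr^{-d}\exp(\sup_{B(y,r)}v)$. Lemma 6.2(ii) gives

$$\sum_y|h(y)|^2/\rho_y^2\le(\|h\|')^2.$$

Relative to $\|\cdot\|^2$, the nonzero eigenvalues of the left form have product $\det K/\prod\rho_y^2$. All eigenvalues of the right form are at least $1$. Therefore

$$\mathcal D\ge-\sum_{y\in S}\sup_{B(y,r)}v-\mathcal E(v)-O(\lambda^{3/2}\Theta).\tag{13}$$

*A function that nearly attains (13).* Define $\|h\|_*^2=\|h\|^2+\sum_y|h(y)|^2/\omega_y^2$. By (12),

$$\Delta(\|\cdot\|_*)=\tfrac12\log\det\left(I+\Omega^{-1}K\Omega^{-1}\right)\le\Psi-\mathcal D+n\log(2n+1).$$

Suppose $\|h\|_*\le1$. Then $\|h\|_2\le(d+1)^{M/2}$ and $|h(y)|\le\omega_y$. Choose $h_y$ with $\|h_y\|_2=1$ and $h_y(y)=\omega_y$ that vanishes on $S\setminus\{y\}$. We can write $h=h_0+\sum c_yh_y$, where $|c_y|\le1$, $h_0=0$ on $S$, and $\|h_0\|_2\le(d+1)^{M/2}+n$.

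On $B(y,r)$, regularity gives $R_{S\setminus\{y\}}\le2e^d\omega_y$. This bounds $h_0$ and $h_y$ there. For $y'\ne y$, each function $(z_j-y'_j)h_{y'}$ vanishes on $S$ and has norm at most $2$. Separation therefore gives $|h_{y'}|\le C\omega_y/r$ on $B(y,r)$. Altogether,

$$|h|\le Cn(d+1)^{M/2}\omega_y/r\qquad\text{on }B(y,r).$$

The witness satisfies $|g|\le2e^d\omega_y$ there, and also $|z|^M\le\omega_y$.

Lemma 6.2(i) now provides $v_*\in\mathcal T$ with $v_*(0)\ge-mL$ and

$$\sup_{B(y,r)}v_*\le\log\omega_y+O(\lambda^{3/2}TL),\qquad\mathcal E(v_*)\le\Psi-\mathcal D+O(\lambda^{3/2}\Theta).\tag{14}$$

Hadamard's inequality gives $\mathcal D\ge-nM$, so $\mathcal E(v_*)=O(\Theta)$.

*Perturbation.* Let $\kappa=(d-1)/d$ and $G=\max\{\log|z|,-L\}$. Define

$$v_1=\max\left\{\lambda^{-1/2}\log|g|,\ \lambda TG\right\},\qquad v=(1-\kappa\lambda)v_*+v_1.$$

Since $T\le\kappa M$, we have $v\in\mathcal T$. As $g(y)=0$, we have $|g|\le Cr$ on $B(y,r)$, and hence $v_1\le-\lambda TL+O(\lambda^{3/2}TL)$ there. Inserting $v$ in (13), and using (14) and $|S|\ge(1-2\lambda)n$, gives

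$$\lambda\Theta-\kappa\lambda\Psi\le\mathcal E(v)-\mathcal E(v_*)+O(\lambda^{3/2}\Theta).\tag{15}$$

Let $b_j$ be the bracket with $j$ copies of $v_*$ and $d+1-j$ copies of $G$. The measure $(dd^cG)^d$ is uniform probability measure on the sphere $|z|=\varepsilon$. Subharmonicity therefore gives

$$T^db_1\le T^dmL=d!\,\Theta,\qquad\langle v_1,G,\dots,G\rangle\le\lambda^{-1/2}mL.$$

By the Cauchy–Schwarz inequality, the sequence $b_j$ is log-convex. Since $b_{d+1}=O(\Theta)$, it follows that $T^{d+1-j}b_j=O(\Theta)$ for $1\le j\le d+1$, and that

$$Tb_d\le\left(T^db_1\right)^{1/d}b_{d+1}^{\kappa}\le\frac{d!\,\Theta}d+\kappa b_{d+1}.\tag{16}$$

Expand $\mathcal E(v)$ by multilinearity and use $v_1\ge\lambda TG$. The term containing only $v_1$ is at most $(\lambda T)^d\lambda^{-1/2}mL$, which is $O(\lambda^{3/2}\Theta)$ because $d\ge2$. The other terms with at least two copies of $v_1$ are $O(\lambda^2\Theta)$. By (16),

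$$\mathcal E(v)-\mathcal E(v_*)\le\frac\lambda{d!}\left(Tb_d-\kappa b_{d+1}\right)+O(\lambda^{3/2}\Theta)\le\frac{\lambda\Theta}d+O(\lambda^{3/2}\Theta).$$

Substituting in (15) and dividing by $\kappa\lambda$ yields $\Psi\ge(1-O(\sqrt\lambda))\Theta$. □

## 7 Conclusion

For the Gaussian kernel with an independent design, the probabilities of estimation error and false ordering obey an exact law with an explicit constant. The same law describes the posterior variance, from polynomially small levels down to the optimal one. It is governed by how closely the design can follow an analytic hypersurface, a feature that the mesh norm does not record.

Two limitations remain. For inverse multiquadric kernels we have found the speed but not the constant. Also, our results are asymptotic, and the iterated logarithms in (4) suggest slow convergence for fixed $\delta$.

## References

Avron, H. & Boutsidis, C. (2013), 'Faster subset selection for matrices and applications', *SIAM Journal on Matrix Analysis and Applications* **34**(4), 1464–1499.

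Bach, F. (2017), 'On the equivalence between kernel quadrature rules and random feature expansions', *Journal of Machine Learning Research* **18**(21), 1–38.

Barthelmé, S. & Usevich, K. (2021), 'Spectral properties of kernel matrices in the flat limit', *SIAM Journal on Matrix Analysis and Applications* **42**(1), 17–57.

Berman, R. J. (2010), 'Analytic torsion, vortices and positive Ricci curvature', arXiv:1006.2988.

Berman, R. J. & Boucksom, S. (2010), 'Growth of balls of holomorphic sections and energy at equilibrium', *Inventiones Mathematicae* **181**(2), 337–394.

Berndtsson, B. (2009), 'Curvature of vector bundles associated to holomorphic fibrations', *Annals of Mathematics* **169**(2), 531–560.

Cegrell, U. (2004), 'The general definition of the complex Monge–Ampère operator', *Annales de l'Institut Fourier* **54**(1), 159–179.

Darvas, T. (2015), 'The Mabuchi geometry of finite energy classes', *Advances in Mathematics* **285**, 182–219.

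Demailly, J.-P. (1992), 'Regularization of closed positive currents and intersection theory', *Journal of Algebraic Geometry* **1**, 361–409.

Demailly, J.-P. & Pham, H. H. (2014), 'A sharp lower bound for the log canonical threshold', *Acta Mathematica* **212**(1), 1–9.

Donaldson, S. K. (2005), 'Scalar curvature and projective embeddings, II', *Quarterly Journal of Mathematics* **56**(3), 345–356.

Glynn, P. W. & Juneja, S. (2004), A large deviations perspective on ordinal optimization, *in* 'Proceedings of the 2004 Winter Simulation Conference', pp. 577–585.

Hörmander, L. (1990), *An Introduction to Complex Analysis in Several Variables (3rd ed.)*, North-Holland.

Jones, D. R., Schonlau, M. & Welch, W. J. (1998), 'Efficient global optimization of expensive black-box functions', *Journal of Global Optimization* **13**(4), 455–492.

Karvonen, T. & Oates, C. J. (2026), 'Why not to use the Gaussian kernel', arXiv:2608.26974.

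Krieg, D. & Ullrich, M. (2021), 'Function values are enough for $L_2$-approximation', *Foundations of Computational Mathematics* **21**, 1141–1151.

Li, J. & Ryzhov, I. O. (2022), 'Moderate deviations inequalities for Gaussian process regression', manuscript dated October 30, 2022.

Lyons, T. & Sullivan, D. (1984), 'Function theory, random paths and covering spaces', *Journal of Differential Geometry* **19**(2), 299–323.

Ohsawa, T. & Takegoshi, K. (1987), 'On the extension of $L^2$ holomorphic functions', *Mathematische Zeitschrift* **195**, 197–204.

Rasmussen, C. E. & Williams, C. K. I. (2006), *Gaussian Processes for Machine Learning*, MIT Press.

Steinwart, I., Hush, D. & Scovel, C. (2006), 'An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels', *IEEE Transactions on Information Theory* **52**(10), 4635–4643.

Vazquez, E. & Bect, J. (2010), 'Convergence properties of the expected improvement algorithm with fixed mean and covariance functions', *Journal of Statistical Planning and Inference* **140**(11), 3088–3095.

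Wang, W., Tuo, R. & Wu, C. F. J. (2020), 'On prediction properties of kriging: Uniform error bounds and robustness', *Journal of the American Statistical Association* **115**(530), 920–930.

Wendland, H. (2004), *Scattered Data Approximation*, Cambridge University Press.

Yarotsky, D. (2013), 'Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes', *Journal of Approximation Theory* **166**, 163–175.
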